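\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\info}{\imath}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\KL}{KL}

\title{Entropy-Based Pointwise Guarantees and Randomized Schedules for Few-Step Diffusion Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropy-based analyses of diffusion samplers bound the forward KL divergence. When the number of steps is much smaller than the entropy, such a bound shows that the data are covered, but it puts almost no constraint on the samples. We show that a few steps suffice for a pointwise guarantee. For every bounded target whose R\'enyi entropy at the terminal noise level is at most $\bar H$, we construct a sampler whose density is \emph{everywhere} at most $e^{\varepsilon\bar H+14}$ times the density of the noised target. It makes $O(\varepsilon^{-1}\log\Lambda)$ calls in expectation, where $\Lambda$ is the ratio of the extreme noise levels. A call returns the exact denoiser and one scalar moment, which is unnecessary when the data have constant norm. For discrete targets we also prove a pointwise lower bound, so that the information content of each individual outcome is reproduced. The main tool is an entropy inequality, free of endpoint factors, for a two-step sampler on a Poisson log-SNR grid. In contrast, with the same order of steps, the standard samplers on any schedule fixed in advance can lose almost all the entropy of a uniform target, even with the exact denoiser.
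\end{abstract}

\section{Introduction}
A diffusion model turns Gaussian noise into data by applying a denoiser at a decreasing sequence of noise levels \cite{ho,ddim}. Tens of steps often give convincing samples. Aghapour, Bayraktar and Zhang \cite{abz} proposed to explain this through the entropy $H$ of the target rather than its dimension. They bounded the discretization error of a $K$-step sampler by $O(H^2\log^2\Lambda/K)$ in KL divergence, where $\Lambda$ is the ratio of the extreme noise levels. Bounds linear in $H$ are also known \cite{rp,ab,wain}.

An image or a page of text carries hundreds or thousands of nats, so the regime of interest is $K\ll H$. There these results give $\KL(p\|q)\le\varepsilon H$, where $p$ is the target and $q$ is the generated law. This says that $q$ covers the data. It does not say that samples from $q$ resemble data: the law $q=e^{-\varepsilon H}p+(1-e^{-\varepsilon H})u$ satisfies the same bound for an arbitrary $u$. So what can be guaranteed about the samples themselves after a few steps?

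We answer this in the strongest of the usual senses, by bounding the likelihood ratio $q/p$ at every point. The contributions are as follows.
\begin{itemize}
\item With $O(\varepsilon^{-1}\log\Lambda)$ expected calls, we generate a law that inflates the probability of \emph{no event} by more than $e^{\varepsilon\bar H+14}$, where $\bar H$ bounds a R\'enyi entropy of the target (Theorem~\ref{thm:main}). For discrete targets the guarantee is two-sided. No smoothness or functional inequality is assumed.
\item The sampler is built on a two-step rule with random log-SNR steps of mean $h$. On its own, this rule has reverse KL error at most $\frac h{1-h}$ times the entropy of its samples, plus initialization and denoiser errors (Theorem~\ref{thm:reverse}).
\item On a schedule fixed in advance, DDIM, its stochastic version and their multistep variants need $\Omega(\varepsilon^{-1}\log^2\Lambda)$ steps to achieve this even on average. With $O(\varepsilon^{-1}\log\Lambda)$ steps they can collapse almost completely (Theorem~\ref{thm:collapse}).
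\end{itemize}

\section{Related Work}
For general targets, forward KL error $\varepsilon$ is reached in $\tilde O(d/\varepsilon)$ steps \cite{benton}. The dimension can be replaced by mutual information \cite{rp}, entropy \cite{abz,ab}, or the denoising growth complexity \cite{wain}. In total variation, first-order rejection sampling uses $\tilde O(d_\star)$ calls for data of intrinsic dimension $d_\star$ \cite{ccdr}. The best current bound is $\tilde O(\sqrt{d_\star})$ \cite{settle}; see also \cite{wz}. It matches the lower bound of Xun and Price \cite{xp} for scores that are accurate in $L^2$. These total variation guarantees are vacuous with logarithmically many calls, and none of the results above bounds $q/p$.

Divergences in the reverse direction have been controlled under a log-Sobolev inequality together with Lipschitz scores \cite{llt,yw}. Pointwise likelihood-ratio guarantees are known for sampling from convex bodies \cite{kz}. We know of no earlier pointwise upper bound for diffusion sampling of general targets.

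Several of our ingredients are standard. Importance weights on paths go back to \cite{neal}. Thermodynamic integration and its one-sided Riemann sums appear in \cite{gm,tvo}, and truncated rejection sampling is studied in \cite{bp}. Our two-step rule has the form of an optimistic gradient step \cite{popov} and of SDE-DPM-Solver++(2M) \cite{dpm}, with a different coefficient. Poisson clocks are used in optimization in \cite{even} and in sampling in \cite{kn}. The lower bound in Theorem~\ref{thm:main}(b), which is the easier half, rests on the mismatched estimation identity \cite{verdu,kong}. Theorem~\ref{thm:collapse} uses the random energy model \cite{derrida}, whose role in diffusion sampling is known \cite{biroli,xp}. The main new step is Lemma~\ref{lem:sub}, which controls the sampler along its own trajectory.

\section{Problem Setup}
\paragraph{Forward process.}
Let $Z\sim p$ on $\R^d$. We write $X_t=Z+\sqrt t\,G$, with $G$ an independent standard Gaussian, and denote its law by $p_t$. The posterior of $Z$ given $X_t=x$ and its moments are
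\[
\pi_{t,x}(dz)\propto e^{-\|z-x\|^2/(2t)}p(dz),\qquad
m_t(x):=\int z\,\pi_{t,x}(dz),\qquad v_t(x):=\int\|z\|^2\pi_{t,x}(dz).
\]
We allow $t=\infty$, where $\pi_{\infty,x}=p$. Sampling runs from noise level $T$ down to $\delta<T$, and $\Lambda:=T/\delta$. A learned denoiser is denoted by $\hat m$. The following holds throughout.

\begin{assumption}\label{ass:bounded}
The target $p$ is supported in $\{\|z\|\le R\}$, and $\hat m$ is bounded and measurable.
\end{assumption}

\paragraph{Approximate reverse process.}
Fix $h\in(0,1)$ and $\kappa\in\{0,h\}$. Put
\[
\lambda:=1-\kappa,\qquad \gamma_0:=1/T,\qquad \Gamma:=1/(\lambda\delta).
\]
Let $\gamma_1<\dots<\gamma_K$ be the points of a Poisson process on $(\gamma_0,\Gamma)$ with intensity $d\gamma/(h\gamma)$, and set $\gamma_{K+1}:=\Gamma$. The log-SNR steps are thus exponential with mean $h$, and $\E K=h^{-1}\log(\Lambda/\lambda)$.

Let $B$ be a Brownian motion and $\xi$ a standard Gaussian, independent of each other and of the grid. Starting from $\mu_0:=0$ and $Y_1:=B_{\gamma_1}$, define for $k=1,\dots,K$
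\begin{equation}\label{eq:sampler}
\begin{aligned}
\mu_k&:=\hat m_{1/\gamma_k}(Y_k/\gamma_k),\\
Y_{k+1}&:=Y_k+(\gamma_{k+1}-\gamma_k)\mu_k+\kappa\gamma_k(\mu_k-\mu_{k-1})+B_{\gamma_{k+1}}-B_{\gamma_k}.
\end{aligned}
\end{equation}
The output is
\[
\hat X:=Y_{K+1}/\Gamma+\sqrt{\kappa\delta}\,\xi .
\]
For $\kappa=0$, the states $Y_k/\gamma_k$ follow the frozen-denoiser scheme of \cite{abz}, that is, stochastic DDIM. For $\kappa=h$ we call \eqref{eq:sampler} the \emph{two-step sampler}. Both use one denoiser call per step. We write $\Pp$ for the law of a run $\omega=((\gamma_k),B,\xi)$.

\paragraph{Likelihood ratios.}
Let $\mu(s):=0$ on $[0,\gamma_1)$, $\mu(s):=\mu_k$ on $[\gamma_k,\gamma_{k+1})$, and $\mu(\Gamma):=\mu_K$. For $z\in\R^d$ define
\begin{equation}\label{eq:L}
\begin{aligned}
\log L_z:={}&\lambda\int_0^\Gamma\ip{z-\mu(s)}{dB_s}-\frac{\lambda^2}2\int_0^\Gamma\|z-\mu(s)\|^2ds\\
&+\sqrt{\kappa/\delta}\,\ip{z-\mu_K}{\xi}-\frac{\kappa}{2\delta}\|z-\mu_K\|^2 .
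\end{aligned}
\end{equation}
The integrals are finite sums, so $L_z$ can be computed from the run without further calls. Set
\[
W:=\int L_z\,p(dz),\qquad f_x(s):=-\log\E\, e^{-s\|Z-x\|^2/2}.
\]

\begin{proposition}\label{prop:L}
For each $z$, the measure $\Pp_z:=L_z\Pp$ is a probability measure under which $\hat X\sim\mathcal N(z,\delta I)$. Moreover $L_z=L_{\hat X}\,e^{-\|z-\hat X\|^2/(2\delta)}$. Consequently, for every Borel set $A$,
\begin{equation}\label{eq:W}
W=L_{\hat X}\,e^{-f_{\hat X}(1/\delta)},\qquad \E\big[W\,\mathbf 1\{\hat X\in A\}\big]=p_\delta(A).
\end{equation}
\end{proposition}

Thus $W$ is an importance weight, and a small weight signals a run that the sampler produces too often. We will show that small weights are uncommon for the two-step sampler, and then discard the runs where they occur.

\section{Main Results}
We first define the entropy that governs the bounds.

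\begin{definition}
For discrete $p$, let $\info(z):=\log(1/p(z))$, $H(p):=\E\,\info(Z)$ and $H_{1/2}:=2\log\sum_z\sqrt{p(z)}$. For general $p$, let $i(z;x):=\log\frac{d\pi_{\delta,x}}{dp}(z)$. The \emph{R\'enyi entropy at noise level $\delta$} is
\[
\mathcal H_\delta:=2\log\E\, e^{i(Z;X_\delta)/2}.
\]
\end{definition}

\begin{proposition}\label{prop:H}
If the support of $p$ is split into countably many Borel cells of diameter at most $\rho$ and masses $w_j$, then $\mathcal H_\delta\le 2\log\sum_j\sqrt{w_j}+\rho^2/\delta$. In particular, $\mathcal H_\delta\le H_{1/2}$ for discrete $p$ and every $\delta$.
\end{proposition}

Under the sub-exponential condition of \cite{abz} on the information content, with parameter $\nu$, one has $H_{1/2}\le H(p)+\nu^2/2$. In that setting our bounds can be read in terms of the Shannon entropy.

\paragraph{The pointwise guarantee.}
The first theorem uses the following access to the target.

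\begin{assumption}\label{ass:oracle}
A number $\bar H\ge\mathcal H_\delta$ is known, and a call at $(t,x)$ returns $m_t(x)$ and $v_t(x)$ exactly.
\end{assumption}

\begin{remark}
If the data have constant norm, as one-hot, binary and normalized codes do, then $v_t$ is constant and a call is an ordinary denoiser evaluation. For other token embeddings, $v_t$ is a linear function of the per-token posterior probabilities. In general, $v_t-\|m_t\|^2$ is the conditional denoising loss.
\end{remark}

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1]$ and $\delta>0$, and let Assumptions~\ref{ass:bounded} and~\ref{ass:oracle} hold. The sampler of Section~\ref{sec:check} makes at most
\[
\frac C\varepsilon\,\log\Big(2+\frac{R^2}{\delta(1+\varepsilon\bar H)}\Big)
\]
calls in expectation, where $C$ is a universal constant. Its output law $q$ has the following properties.
\begin{enumerate}
\item[(a)] For every Borel set $A$,
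\begin{equation}\label{eq:main}
q(A)\le e^{\varepsilon\bar H+14}\,p_\delta(A).
\end{equation}
\item[(b)] Suppose $p$ is supported in a finite codebook $\mathcal C$ with pairwise distances at least $r$, and $r^2/(8\delta)\ge\log(44|\mathcal C|/\varepsilon)$. Let $\hat p$ be the law of the codeword nearest to the output. Then for every $z\in\mathcal C$,
\begin{equation}\label{eq:twosided}
\varepsilon^2e^{-\varepsilon\bar H-14}\,p(z)^{1+\varepsilon}\ \le\ \hat p(z)\ \le\ e^{\varepsilon\bar H+14}\Big(p(z)+e^{-r^2/(8\delta)}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:main}, every R\'enyi divergence of $q$ from $p_\delta$, up to and including order $\infty$, is at most $\varepsilon\bar H+14$. A defect that occurs in the data with probability $e^{-c\bar H}$, for some $c>\varepsilon$, stays exponentially rare in the samples. This holds for all defects at once. A KL bound of the same size in the reverse direction gives only a probability of about $\varepsilon/c$, and one in the forward direction gives almost nothing.
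\end{remark}

\begin{remark}
For any $p$ on $[-1,1]^d$ and $\delta\le1$, Proposition~\ref{prop:H} allows $\bar H=d(1+\log\lceil2/\sqrt\delta\rceil)$. The number of calls is then $O(\varepsilon^{-1}\log\frac2{\varepsilon\delta})$, whatever the dimension. If $M$ balls of radius $\sqrt\delta$ cover the support, one may take $\bar H=\log M+4$ instead.

For one-hot sequences of length $n$ over $S$ symbols, $R^2=n$ and $r^2=2$. Suppose each admissible sequence has probability at least $e^{-u}$, where $u\ge\log(44S^n/\varepsilon)$, and take $\delta=1/(4u)$. Then $O(\varepsilon^{-1}\log(nu))$ calls give
\[
\Big|\log\frac1{\hat p(z)}-\info(z)\Big|\le\varepsilon\big(\info(z)+\bar H\big)+2\log\frac1\varepsilon+15
\qquad\text{for every admissible } z .
\]
No assumption is made on the dependence between tokens.
\end{remark}

\paragraph{An entropy inequality for the two-step sampler.}
The main input to Theorem~\ref{thm:main} concerns \eqref{eq:sampler} alone, and it allows a learned denoiser. Take $\kappa=h$, and let $q_0$ be the law of $\hat X$. For the analysis, draw $\hat Z$, given the run, from the last posterior $\pi_{1/\Gamma,\,Y_{K+1}/\Gamma}$. Let $\hat p_0$ be the law of $\hat Z$, and put
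\[
D:=\KL\big(\mathrm{Law}(\hat Z,\omega)\,\big\|\,p(dz)\Pp_z(d\omega)\big).
\]
By Proposition~\ref{prop:L} and data processing,
\begin{equation}\label{eq:dp}
\KL(q_0\|p_\delta)\le\E[-\log W]\le D,\qquad \KL(\hat p_0\|p)\le D .
\end{equation}
The initialization and approximation errors are collected in
\[
\eta:=\frac{\E\|Z\|^2}{2T}+\frac12\mathcal E_{\mathrm{apx}},\qquad
\mathcal E_{\mathrm{apx}}:=\E\sum_{k=1}^K h\gamma_k\big\|(\hat m_{1/\gamma_k}-m_{1/\gamma_k})(Y_k/\gamma_k)\big\|^2 .
\]

\begin{theorem}\label{thm:reverse}
Under Assumption~\ref{ass:bounded}, the two-step sampler with $h<1/3$ satisfies
\begin{equation}\label{eq:rev1}
D\le\frac{h\mathcal H_\delta+\eta}{1-3h}.
\end{equation}
If $p$ is discrete, then for every $h\in(0,1)$ one has $D\le\frac h{1-h}H(\hat p_0)+\eta$, and hence
\begin{equation}\label{eq:rev2}
H(\hat p_0)\ \le\ \E\,\info(\hat Z)\ \le\ \frac{H(\hat p_0)}{1-h}+\eta .
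\end{equation}
\end{theorem}

The middle term of \eqref{eq:rev2} is the logarithm of the generative perplexity, scored by the true distribution. If $p$ is uniform on $N$ points, \eqref{eq:rev2} gives $H(\hat p_0)\ge(1-h)(\log N-\eta)$. This holds however the points are arranged and however many scales they span.

\begin{remark}
The term $\mathcal E_{\mathrm{apx}}$ is measured along the sampler's own trajectory, not along the forward process. Some accuracy away from the data is needed for results of this kind. With scores that are only polynomially accurate in $L^2(p_t)$, the instances of \cite{xp} hide the support of the target from every sampler that makes fewer than about $\sqrt d$ calls.
\end{remark}

\section{Check the Sample Before Keeping It}\label{sec:check}
Theorem~\ref{thm:reverse} controls $\log W$ on average. A pointwise bound requires that runs with small $W$ be recognized without fail, so a Monte Carlo estimate of $W$ would not do.

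By \eqref{eq:W}, the only unknown in $W$ is $f_{\hat X}(1/\delta)$. The function $f_x$ is concave, vanishes at $0$, and has derivative
\[
f_x'(s)=\tfrac12\big(v_{1/s}(x)-2\ip{x}{m_{1/s}(x)}+\|x\|^2\big),
\]
which costs one call. A left Riemann sum is therefore a certain upper bound. Put $s_0:=0$, $s_1:=1/T$, and $s_{j+1}:=\min\{(1+h)s_j,1/\delta\}$, stopping at $s_J=1/\delta$. Define
\[
\bar f(x):=\sum_{j=0}^{J-1}(s_{j+1}-s_j)f_x'(s_j),\qquad \Delta(x):=\bar f(x)-f_x(1/\delta).
\]
The next proposition shows that the error $\Delta$ is controlled by entropy and not by dimension.

\begin{proposition}\label{prop:cert}
Let $h\le1/4$ and $\delta\le T/4$. There is a function $\Delta_0$ such that, for all $x$ and all $\|z\|\le R$,
\[
0\le\Delta(x)\le\Delta_0(x)+h\KL(\pi_{\delta,x}\|p),\qquad
\E\, e^{2\Delta_0(z+\sqrt\delta G)}\le e^{7R^2/T}.
\]
Moreover, $\log\E\, e^{\Delta(X_\delta)}\le h\mathcal H_\delta+7R^2/(2T)$.
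\end{proposition}

\paragraph{The sampler of Theorem~\ref{thm:main}.}
Set
\begin{equation}\label{eq:params}
h:=\varepsilon/11,\qquad \beta:=1+h\bar H,\qquad T:=4\max\{\delta,R^2/\beta\}.
\end{equation}
Repeat the following round, independently, until a point is returned.
\begin{enumerate}
\item Choose $\kappa\in\{0,h\}$ by a fair coin and run \eqref{eq:sampler} with $\hat m=m$.
\item Compute $L_{\hat X}$ from \eqref{eq:L}, and compute $\bar f(\hat X)$ with $J$ further calls.
\item Return $\hat X$ with probability $\min\{1,\ e^{11\beta}L_{\hat X}\,e^{-\bar f(\hat X)}\}$.
\end{enumerate}
Step 3 enforces the upper bound. Rounds with $\kappa=h$ make acceptance likely, and rounds with $\kappa=0$ supply the lower bound in \eqref{eq:twosided}.

\section{Fixed Schedules Can Collapse}
We now show that the usual samplers have no such guarantee at this cost. Fix a schedule $1/T=\gamma_0<\dots<\gamma_K=1/\delta$. A \emph{linear sampler} on it has states
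\[
\hat X_k=G_k+\sum_{j<k}c_{kj}\,m_{1/\gamma_j}(\hat X_j),\qquad k=0,\dots,K,
\]
and outputs $\hat X_K$. The $c_{kj}$ are fixed real numbers, and the vectors $G_k\sim\mathcal N(0,\gamma_k^{-1}I)$ may be coupled in any way. This class contains deterministic and stochastic DDIM \cite{ddim}, the ODE and SDE versions of DPM-Solver++ \cite{dpm}, and the recursion \eqref{eq:sampler} on a fixed grid.

\begin{theorem}\label{thm:collapse}
Fix a linear sampler and let $a:=\exp\big(-\log^2\Lambda/(64K)\big)$. There is a sequence of targets $p$, uniform on $N\to\infty$ points and with $R^2/T\le2\Lambda^{-1/2}\log N$, with the following property. A draw from $\pi_{\delta,\hat X_K}$ lies, with probability tending to one, in a fixed set of at most $N^{a+o(1)}$ points. In particular,
\[
\KL\big(\mathrm{Law}(\hat X_K)\,\|\,p_\delta\big)\ge(1-a-o(1))\log N .
\]
\end{theorem}

Take $K=\lceil\varepsilon^{-1}\log\Lambda\rceil$ and let $\Lambda$ be large. On the geometric grid, stochastic DDIM has forward KL error $O(\varepsilon\log N)$ on these targets \cite{wain}. Yet $a$ is close to zero, so it loses nearly all the entropy. On the same targets, Theorem~\ref{thm:main} gives $q\le e^{14}N^{\varepsilon}p_\delta$ with $O(\varepsilon^{-1}\log(\Lambda/\varepsilon))$ calls. Comparing with \eqref{eq:rev2} also shows that the two-step rule needs its random grid to be free of endpoint factors.

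\section{Future work}
We do not know whether the factor $1/\varepsilon$ in Theorem~\ref{thm:main} is optimal among all samplers, or whether $v_t$ can be dispensed with when the norms vary. Theorem~\ref{thm:main} is proved for exact calls. It would be useful to find a training criterion, necessarily stronger than the mean squared loss, under which it persists. Finally, Theorem~\ref{thm:collapse} leaves open whether plain stochastic DDIM has small reverse KL error, relative to the entropy, once $K\gg\log^2\Lambda$.

\begin{thebibliography}{99}\small
\bibitem{abz} A.~Aghapour, E.~Bayraktar and Z.~Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.
\bibitem{ab} A.~Aghapour and E.~Bayraktar. When diffusion model can ignore dimension: an entropy-based theory. arXiv:2605.07969, 2026.
\bibitem{benton} J.~Benton, V.~De~Bortoli, A.~Doucet and G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. ICLR, 2024.
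\bibitem{biroli} G.~Biroli, T.~Bonnaire, V.~De~Bortoli and M.~M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 2024.
\bibitem{bp} A.~Block and Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023.
\bibitem{settle} F.~Chen, S.~Chen, S.~Chewi, J.~Lu, L.~Wang and M.~S.~Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.
\bibitem{ccdr} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{derrida} B.~Derrida. Random-energy model: an exactly solvable model of disordered systems. \emph{Physical Review B}, 1981.
\bibitem{even} M.~Even et al. Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. NeurIPS, 2021.
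\bibitem{gm} A.~Gelman and X.-L.~Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. \emph{Statistical Science}, 1998.
\bibitem{ho} J.~Ho, A.~Jain and P.~Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
\bibitem{kn} S.~Kandasamy and D.~Nagaraj. The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models. NeurIPS, 2024.
\bibitem{kong} X.~Kong, R.~Brekelmans and G.~Ver~Steeg. Information-theoretic diffusion. ICLR, 2023.
\bibitem{kz} Y.~Kook and M.~S.~Zhang. R\'enyi-infinity constrained sampling with $d^3$ membership queries. SODA, 2025.
\bibitem{llt} H.~Lee, J.~Lu and Y.~Tan. Convergence for score-based generative modeling with polynomial complexity. arXiv:2206.06227, 2022.
\bibitem{dpm} C.~Lu, Y.~Zhou, F.~Bao, J.~Chen, C.~Li and J.~Zhu. DPM-Solver++: fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.
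\bibitem{tvo} V.~Masrani, T.~A.~Le and F.~Wood. The thermodynamic variational objective. NeurIPS, 2019.
\bibitem{neal} R.~M.~Neal. Annealed importance sampling. \emph{Statistics and Computing}, 2001.
\bibitem{popov} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Mathematical Notes}, 1980.
\bibitem{rp} G.~Reeves and H.~D.~Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.
\bibitem{ddim} J.~Song, C.~Meng and S.~Ermon. Denoising diffusion implicit models. ICLR, 2021.
\bibitem{verdu} S.~Verd\'u. Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory}, 2010.
\bibitem{wain} M.~J.~Wainwright. Denoising growth complexity: data geometry and certified schedules for diffusion sampling. arXiv:2607.26285, 2026.
\bibitem{wz} S.~Wang and X.~Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.
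\bibitem{xp} Z.~Xun and E.~Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
\bibitem{yw} K.~Y.~Yang and A.~Wibisono. Convergence of the inexact Langevin algorithm in KL divergence with application to score-based generative models. arXiv:2211.01512, 2022.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:L}}
\begin{proof}
Define
\begin{equation}\label{eq:Y}
Y(s):=B_s+\lambda\int_0^s\mu(u)\,du+\kappa s\,\mu(s).
\end{equation}
Since $\lambda+\kappa=1$, we have $dY=\mu\,ds+dB$ between grid points. At $\gamma_k$, for $1\le k\le K$, the process jumps by $\kappa\gamma_k(\mu_k-\mu_{k-1})$. Hence $Y(\gamma_k-)=Y_k$ and $Y(\Gamma)=Y_{K+1}$.

Condition on the grid. The process $\mu$ is bounded and adapted to $B$. By Girsanov's theorem and a Gaussian shift of $\xi$, the variable $L_z$ has conditional mean one, and under $\Pp_z$
\[
B'_s:=B_s-\lambda\int_0^s(z-\mu(u))\,du,\qquad \xi':=\xi-\sqrt{\kappa/\delta}\,(z-\mu_K)
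\]
are a Brownian motion and an independent standard Gaussian. In particular, the grid keeps its law under $\Pp_z$ and is independent of $(B',\xi')$. Substituting in \eqref{eq:Y},
\[
\hat X=\frac{B'_\Gamma}\Gamma+\lambda z+\kappa\mu_K+\sqrt{\kappa\delta}\,\xi'+\kappa(z-\mu_K)
=z+\frac{B'_\Gamma}\Gamma+\sqrt{\kappa\delta}\,\xi'.
\]
The variance per coordinate is $1/\Gamma+\kappa\delta=\delta$.

Finally, $\log L_z$ is a quadratic polynomial in $z$. Its quadratic term is $-\frac12(\lambda^2\Gamma+\kappa/\delta)\|z\|^2=-\|z\|^2/(2\delta)$. Its linear term is $\ip{z}{\lambda Y(\Gamma)+\sqrt{\kappa/\delta}\,\xi}=\ip z{\hat X}/\delta$. This gives the formula for $L_z$. Integrating against $p(dz)$ gives both identities in \eqref{eq:W}.
\end{proof}

\section{Proof of Proposition~\ref{prop:H}}
\begin{proof}
Let $z$ lie in a cell of mass $w_j>0$, and let $x=z+\sqrt\delta\,G$. Let $\E'$ average over $Z'$ drawn from $p$ conditioned on that cell. Restricting to the cell and using Jensen's inequality,
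\[
f_x(1/\delta)\le\log(1/w_j)+\E'\|x-Z'\|^2/(2\delta).
\]
Since $i(z;x)=f_x(1/\delta)-\|x-z\|^2/(2\delta)$, it follows that
\[
i(z;x)\le\log\frac1{w_j}+\frac{\rho^2}{2\delta}+\frac{\ip G{z-\E'Z'}}{\sqrt\delta}.
\]
As $\|z-\E'Z'\|\le\rho$, averaging over $G$ gives $\E\,e^{i(z;x)/2}\le w_j^{-1/2}e^{3\rho^2/(8\delta)}$. Now average over $z\sim p$ and take logarithms.
\end{proof}

\section{Proof of Theorem~\ref{thm:reverse}}
Here $\kappa=h$ and $\lambda=1-h$. The proof follows a potential along the run. The potential loses value while the denoiser is frozen, and the two-step correction returns that loss in expectation. Define
\[
\ell_s(z):=\int_0^s\ip{z-\mu(u)}{dB_u}-\frac\lambda2\int_0^s\|z-\mu(u)\|^2du-\frac{hs}2\|z-\mu(s)\|^2,
\qquad S_s:=\log\int e^{\ell_s}dp .
\]
By \eqref{eq:Y}, $\ell_s(z)$ equals $\ip z{Y(s)}-s\|z\|^2/2$ plus a term that does not depend on $z$. Therefore
\begin{equation}\label{eq:post}
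e^{\ell_s(z)-S_s}\,p(dz)=\pi_{1/s,\,Y(s)/s}(dz).
\end{equation}
Let $M(s)$ be the mean of this posterior. By Assumption~\ref{ass:bounded}, $M$ and $\mu$ are bounded. Hence $S_s$ and $\ell_\Gamma(\hat Z)$ are integrable, and the stochastic integrals below have mean zero.

\begin{lemma}\label{lem:sub}
$\E S_\Gamma\ge-\eta$.
\end{lemma}

\begin{proof}
\emph{Initial value.} On $[0,\gamma_0]$ we have $\mu=0$. Jensen's inequality gives
\[
\E S_{\gamma_0}\ge\E\int\ell_{\gamma_0}\,dp=-\frac{\E\|Z\|^2}{2T}.
\]

\emph{Between grid points.} Since $\lambda+h=1$,
\[
d\ell_s(z)=\ip{z-\mu}{dB_s}-\tfrac12\|z-\mu\|^2ds,\qquad\text{so}\qquad de^{\ell_s(z)}=e^{\ell_s(z)}\ip{z-\mu}{dB_s}.
\]
Integrating over $z$ gives $de^{S_s}=e^{S_s}\ip{M-\mu}{dB_s}$. By It\^o's formula,
\begin{equation}\label{eq:drift}
dS_s=\ip{M(s)-\mu(s)}{dB_s}-\tfrac12\|M(s)-\mu(s)\|^2ds .
\end{equation}

\emph{At a grid point.} Write $M_k:=M(\gamma_k-)=m_{1/\gamma_k}(Y_k/\gamma_k)$. The jump of $\ell(z)$ at $\gamma_k$ is
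\[
\frac{h\gamma_k}2\big(\|z-\mu_{k-1}\|^2-\|z-\mu_k\|^2\big),
\]
which is affine in $z$. Apply Jensen's inequality under the posterior \eqref{eq:post} at time $\gamma_k-$. This gives
\begin{equation}\label{eq:jump}
S_{\gamma_k}-S_{\gamma_k-}\ge\frac{h\gamma_k}2\|M_k-\mu_{k-1}\|^2-\frac{h\gamma_k}2\|M_k-\mu_k\|^2 .
\end{equation}

\emph{Compensation.} The process $\frac{hs}2\|M(s-)-\mu(s-)\|^2$ is predictable for the filtration generated by $B$ and the Poisson process. The latter has intensity $ds/(hs)$, so
\[
\E\sum_{k=1}^K\frac{h\gamma_k}2\|M_k-\mu_{k-1}\|^2=\frac12\,\E\int_{\gamma_0}^\Gamma\|M(s)-\mu(s)\|^2ds .
\]
Thus the first term of \eqref{eq:jump} cancels the drift in \eqref{eq:drift} in expectation. The second term of \eqref{eq:jump} contributes $-\mathcal E_{\mathrm{apx}}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}]
By \eqref{eq:L} and $\lambda\Gamma=1/\delta$,
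\[
\log L_z=\lambda\ell_\Gamma(z)+\sqrt{h/\delta}\,\ip{z-\mu_K}\xi .
\]
The pair $(\hat Z,\mu_K)$ is independent of $\xi$, so $\E\log L_{\hat Z}=\lambda\,\E\,\ell_\Gamma(\hat Z)$. By \eqref{eq:post}, the likelihood ratio in the definition of $D$ is $e^{\ell_\Gamma(z)-S_\Gamma}/L_z$. Hence $D$ is finite, and Lemma~\ref{lem:sub} gives
\begin{equation}\label{eq:key}
D=\E\big[\ell_\Gamma(\hat Z)-S_\Gamma-\log L_{\hat Z}\big]\le\frac h{1-h}\,\E\log L_{\hat Z}+\eta .
\end{equation}
We bound $\E\log L_{\hat Z}$ in two ways.

By Proposition~\ref{prop:L}, $\log L_z=\log W+i(z;\hat X)$, and $\E\log W\le\log\E W=0$. Under $p(dz)\Pp_z(d\omega)$, the pair $(z,\hat X)$ has the law of $(Z,X_\delta)$. The Donsker--Varadhan inequality therefore gives $\frac12\E\,i(\hat Z;\hat X)\le D+\frac12\mathcal H_\delta$. So $\E\log L_{\hat Z}\le2D+\mathcal H_\delta$. Inserting this in \eqref{eq:key} gives $(1-3h)D\le h\mathcal H_\delta+(1-h)\eta$, which implies \eqref{eq:rev1}.

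If $p$ is discrete, then
\[
\E\log\big(\hat p_0(\hat Z)L_{\hat Z}\big)\le\log\E\sum_z\hat p_0(z)L_z=0 .
\]
Thus $\E\log L_{\hat Z}\le H(\hat p_0)$, and \eqref{eq:key} gives the second bound on $D$. Finally, \eqref{eq:rev2} follows from \eqref{eq:dp} and the identity $\E\,\info(\hat Z)=H(\hat p_0)+\KL(\hat p_0\|p)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:cert}}
\begin{proof}
Concavity of $f_x$ gives $\Delta\ge0$. Let $\Delta_0(x):=s_1f_x'(0)-f_x(s_1)$ be the error on the first interval. For $j\ge1$, the error on $[s_j,s_{j+1}]$ is
\[
\int_{s_j}^{s_{j+1}}(s_{j+1}-s)\big(-f_x''(s)\big)ds\le h\int_{s_j}^{s_{j+1}}s\big(-f_x''(s)\big)ds .
\]
The first claim follows by summing, because
\begin{equation}\label{eq:KLf}
\int_0^{1/\delta}s\big(-f_x''(s)\big)ds=f_x(1/\delta)-\delta^{-1}f_x'(1/\delta)=\KL(\pi_{\delta,x}\|p).
\end{equation}

Let $\E'$ average over $Z'\sim p$, and put $U:=\ip x{Z'}-\|Z'\|^2/2$. Then $e^{\Delta_0(x)}=\E'e^{(U-\E'U)/T}$, so $e^{2\Delta_0(x)}\le\E'e^{2(U-\E'U)/T}$. For $x=z+\sqrt\delta\,G$ with $\|z\|\le R$,
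\[
U-\E'U\le\tfrac52R^2+\sqrt\delta\,\ip G{Z'-\E'Z'},\qquad\|Z'-\E'Z'\|\le2R .
\]
Averaging over $G$ and using $\delta\le T/4$ gives
\[
\E\, e^{2\Delta_0(x)}\le\exp\big(5R^2/T+8\delta R^2/T^2\big)\le e^{7R^2/T}.
\]

For the last claim, note that $\KL(\pi_{\delta,X_\delta}\|p)=\E[i(Z;X_\delta)\mid X_\delta]$. Since $4h\le1$, two applications of Jensen's inequality give
\[
\E\, e^{2h\KL(\pi_{\delta,X_\delta}\|p)}\le\big(\E\, e^{i(Z;X_\delta)/2}\big)^{4h}=e^{2h\mathcal H_\delta}.
\]
The Cauchy--Schwarz inequality combines the last two displays into the stated bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The choices \eqref{eq:params} give $h\le1/11$, $\beta\ge1$, $R^2/T\le\beta/4$ and $\delta\le T/4$. By \eqref{eq:W}, a round accepts with conditional probability
\begin{equation}\label{eq:acc}
\min\{1,\ e^{11\beta}\,W e^{-\Delta(\hat X)}\}.
\end{equation}

\emph{A round accepts with probability at least $1/8$.} Condition on $\kappa=h$. Then $\eta\le\beta/8$, and \eqref{eq:rev1} gives
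\[
D+1\le\tfrac{11}8\big(\beta-1+\tfrac\beta8\big)+1\le2\beta .
\]
We have $\E(\log W)_+\le\E W=1$, so \eqref{eq:dp} gives $\E(\log W)_-\le D+1\le2\beta$. By Markov's inequality,
\[
\Pp(W<e^{-4\beta})\le\tfrac12 .
\]
Proposition~\ref{prop:cert} gives $\E\, e^{\Delta(X_\delta)}\le e^{2\beta-1}$. By \eqref{eq:W} and Markov's inequality,
\[
\Pp\big(W\ge e^{-4\beta},\ \Delta(\hat X)>7\beta\big)\le e^{4\beta}\,p_\delta(\Delta>7\beta)\le e^{-\beta-1}<\tfrac14 .
\]
Outside these two events, \eqref{eq:acc} equals one. So the round accepts with probability at least $1/4$ given $\kappa=h$, and at least $1/8$ overall.

\emph{Number of calls.} A round makes at most $h^{-1}(1+\log\Lambda)$ calls in expectation in Step 1, and $J\le2+\log\Lambda/\log(1+h)$ calls in Step 2. The expected number of rounds is at most $8$. Also $\Lambda=4\max\{1,R^2/(\delta\beta)\}$ and $\beta\ge(1+\varepsilon\bar H)/11$. Wald's identity gives the stated bound.

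\emph{Part (a).} Since $\Delta\ge0$, the probability \eqref{eq:acc} is at most $e^{11\beta}W$. By \eqref{eq:W}, for either value of $\kappa$, a round returns a point of $A$ with probability at most $e^{11\beta}p_\delta(A)$. Dividing by the acceptance probability,
\[
q(A)\le8e^{11\beta}p_\delta(A)\le e^{\varepsilon\bar H+14}p_\delta(A).
\]

\emph{Part (b), upper bound.} For distinct codewords $z$ and $z'$, the point $z'+\sqrt\delta\,G$ is at least as close to $z$ as to $z'$ with probability at most $e^{-r^2/(8\delta)}$. So the set of points rounded to $z$ has $p_\delta$-measure at most $p(z)+e^{-r^2/(8\delta)}$. Apply (a) to this set.

\emph{Part (b), lower bound.} Fix $z$ with $p(z)>0$, and consider a round with $\kappa=0$. Write $\E_z$ for expectation under $\Pp_z$. By the proof of Proposition~\ref{prop:L}, $Y(s)=sz+B'_s$ under $\Pp_z$, and $B'$ is independent of the grid.

Let $\pi_s:=\pi_{1/s,Y(s)/s}$, let $M(s)$ be its mean, and put $g(s):=\E_z\|z-M(s)\|^2$. It\^o's formula gives
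\[
d\log\pi_s(z)=\ip{z-M(s)}{dB'_s}+\tfrac12\|z-M(s)\|^2ds .
\]
Since $\pi_0(z)=p(z)$ and $\pi_\Gamma(z)\le1$, we obtain $\frac12\int_0^\Gamma g(s)\,ds\le\info(z)$.

For $s\ge\gamma_0$, the first grid point after $s$ is stochastically dominated by $se^{hE}$, with $E$ standard exponential. Its mean is therefore at most $s/(1-h)$. So the step that starts at a grid point $s$ has conditional mean length at most $hs/(1-h)$. Using the intensity $ds/(hs)$,
\[
\E_z\log L_z=\frac{\|z\|^2}2\,\E\gamma_1+\frac12\,\E\sum_{k=1}^K(\gamma_{k+1}-\gamma_k)g(\gamma_k)
\le\frac{R^2/T+\int_0^\Gamma g}{2(1-h)}\le\frac{\info(z)+\beta/8}{1-h}.
\]
Also $\E_z(\log L_z)_-\le\E_z[1/L_z]=1$. Hence
\[
\E_z(\log L_z)_+\le b:=\frac{\info(z)+\beta/8}{1-h}+1,\qquad\text{and}\qquad(1+h)b\le(1+\varepsilon)\info(z)+2\beta .
\]

Let $\mathcal G$ be the event on which all of the following hold:
\begin{enumerate}
\item[(i)] $\log L_z\le(1+h)b$;
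\item[(ii)] $z$ is the codeword nearest to $\hat X$;
\item[(iii)] $\Delta_0(\hat X)\le\beta+\log(1/h)$.
\end{enumerate}
Under $\Pp_z$, Markov's inequality shows that (i) has probability at least $h/(1+h)\ge11h/12$. Condition (ii) fails with probability at most $|\mathcal C|e^{-r^2/(8\delta)}\le h/4$. By Proposition~\ref{prop:cert}, condition (iii) fails with probability at most $h^2e^{7\beta/4-2\beta}\le h/11$. So $\Pp_z(\mathcal G)\ge h/2$.

If $z$ is the codeword nearest to $x$, then
\[
f_x(1/\delta)\le\info(z)+\|x-z\|^2/(2\delta),\qquad f_x'(1/\delta)\ge\|x-z\|^2/2 .
\]
By \eqref{eq:KLf}, $\KL(\pi_{\delta,x}\|p)\le\info(z)$. Hence $e^{-\Delta(\hat X)}\ge he^{-\beta}p(z)^h$ on $\mathcal G$. Moreover $W\ge p(z)L_z$ always.

Changing measure from $\Pp$ to $\Pp_z$ in \eqref{eq:acc}, the round returns a point that is rounded to $z$ with probability at least
\[
\E_z\Big[\mathbf 1_{\mathcal G}\min\big\{1/L_z,\ he^{10\beta}p(z)^{1+h}\big\}\Big]\ge\frac{h^2}2\,e^{-2\beta}p(z)^{1+\varepsilon}.
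\]
The first round has $\kappa=0$ with probability $1/2$. Therefore
\[
\hat p(z)\ge\frac{\varepsilon^2}{484}\,e^{-2-2h\bar H}p(z)^{1+\varepsilon}\ge\varepsilon^2e^{-\varepsilon\bar H-14}p(z)^{1+\varepsilon}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse}}
The target is a union of groups of orthogonal vectors, of decreasing size and norm. Each group becomes identifiable between two noise levels. At the next level a smaller group, which is not yet identifiable, dominates the posterior. The denoiser therefore stays close to zero throughout. We use a standard computation for the random energy model \cite{derrida}.

\begin{lemma}\label{lem:rem}
Let $\alpha,b>0$. Let $w_i:=\exp(\sqrt{2nb}\,g_i-nb)$ for $1\le i\le\lceil e^{\alpha n}\rceil$, with $g_i$ independent standard Gaussians. Put $\psi:=\alpha-(\sqrt\alpha-\sqrt b)^2$. As $n\to\infty$, with probability tending to one:
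\begin{enumerate}
\item[(i)] $\max_iw_i\le e^{n\psi+o(n)}$;
\item[(ii)] if $b\ge\alpha$, then $\sum_iw_i\le e^{n\psi+o(n)}$;
\item[(iii)] if $b<\alpha$, then $\sum_iw_i=e^{n\alpha+o(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $\theta>0$, Markov's inequality gives $\sum_iw_i^\theta\le e^{n(\alpha+\theta^2b-\theta b)+o(n)}$ with probability tending to one. The choice $\theta=\sqrt{\alpha/b}$ gives $(\sum_iw_i^\theta)^{1/\theta}\le e^{n\psi+o(n)}$. The left side dominates the maximum, and it dominates the sum when $\theta\le1$. This proves (i) and (ii).

The choice $\theta=1$ gives the upper bound in (iii). For the lower bound, the number of indices with $g_i\ge\sqrt{2nb}$ is binomial with mean $e^{n(\alpha-b)+o(n)}\to\infty$. It thus exceeds half its mean with probability tending to one, and each such index has $w_i\ge e^{nb}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
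\emph{The target.} Let $\sigma_0:=\sqrt{\gamma_0\gamma_K}$, and let $\sigma_1<\dots<\sigma_J=\gamma_K$ be the levels of the schedule above $\sigma_0$. Then $J\le K$. Put $\sigma_{J+1}:=2\sigma_J$, and for $0\le j\le J$ define
\[
h_j:=\log\frac{\sigma_{j+1}}{\sigma_j},\qquad\tau_j:=\sqrt{\sigma_j\sigma_{j+1}},\qquad
\alpha_j:=\exp\Big(-\frac1{16}\sum_{i<j}h_i^2\Big).
\]
Since $\sum_{j<J}h_j=\frac12\log\Lambda$, the Cauchy--Schwarz inequality gives $\alpha_J\le a$.

Group $j$ consists of $\lceil e^{\alpha_jn}\rceil$ vectors of squared norm $2n\alpha_j/\tau_j$. All vectors in all groups are mutually orthogonal, and $p$ is uniform on their union. Then $n\le\log N\le n+O(1)$. Also $R^2=2n/\tau_0\le2n/\sigma_0$, so $R^2/T\le2\Lambda^{-1/2}\log N$.

\emph{The posterior at pure noise.} At level $\gamma_k$, the posterior given $x$ is proportional to
\[
w_z(x):=\exp\big(\gamma_k\ip xz-\gamma_k\|z\|^2/2\big).
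\]
For $x=G_k$, the weights of group $i$ are as in Lemma~\ref{lem:rem}, with $\alpha=\alpha_i$ and $b=\alpha_i\gamma_k/\tau_i$. Define $j$ by $\gamma_k=\sigma_j$, or by $j=0$ if $\gamma_k\le\sigma_0$.

For $i\ge j$ we have $\gamma_k<\tau_i$. So group $i$ has total weight $e^{n\alpha_i+o(n)}$, and its largest weight has exponent strictly below $\alpha_i\le\alpha_j$.

For $i<j$ we have $\gamma_k>\tau_i$, and
\[
\sqrt{\sigma_j/\tau_i}-1>\tfrac12\log(\sigma_j/\tau_i)\ge\tfrac14(h_i+\dots+h_{j-1}).
\]
So the total weight of group $i$ has exponent at most
\[
\alpha_i\Big(1-\big(\sqrt{\sigma_j/\tau_i}-1\big)^2\Big)<\alpha_i\Big(1-\frac1{16}\sum_{l=i}^{j-1}h_l^2\Big)\le\alpha_j .
\]

There are finitely many levels and groups, and the $\alpha_i$ are strictly decreasing. Hence there is $c>0$ such that, with probability tending to one, the following two statements hold at every level. Group $j$ carries all but $e^{-cn}$ of the posterior given $G_k$. No single point carries more than $e^{-cn}$.

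\emph{The sampler stays at pure noise.} On this event we show by induction that $\|\hat X_k-G_k\|=O(\sqrt n\,e^{-cn/2})$. The difference is zero for $k=0$. If the bound holds at index $k$, then replacing $G_k$ by $\hat X_k$ changes every $\log w_z$ by at most $\gamma_kR\|\hat X_k-G_k\|=o(1)$. Every posterior probability is thus multiplied by $1+o(1)$, uniformly. By orthogonality,
\[
\|m_{1/\gamma_k}(\hat X_k)\|^2\le R^2\max_z\pi_{1/\gamma_k,\hat X_k}(z)=O(ne^{-cn}).
\]
The coefficients of the sampler do not depend on $n$, so the bounds at indices up to $k$ imply the bound at index $k+1$.

\emph{Conclusion.} At the last level $j=J$. A draw from $\pi_{\delta,\hat X_K}$ therefore lies in group $J$ with probability tending to one, and this group has at most $N^{a+o(1)}$ points. A draw from $\pi_{\delta,X_\delta}$ has law $p$, so it lies there with probability at most $N^{a-1+o(1)}$. Data processing applied to this event gives
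\[
\KL\big(\mathrm{Law}(\hat X_K)\,\|\,p_\delta\big)\ge(1-o(1))(1-a-o(1))\log N-\log2 .\qedhere
\]
\end{proof}

\end{document}
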